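\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, enumitem, geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=$(\alph*)$}

\title{How Many Coin Tosses Are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many tosses are needed to estimate the bias $p$ of a coin within $\pm\epsilon$ with confidence $1-\delta$, whatever the value of $p$? Jennings-Shaffer, Skinner and Waymire asked which moment bound gives the smallest sample size. We determine the sample size $n^*$ of the best of all estimators. Let $z$ be the two-sided normal quantile and $N=(\frac{z}{2\epsilon}-1)^2$. For fixed $\delta\le\frac12$ and all small $\epsilon$, $n^*$ is $\lceil N\rceil$ or $\lceil N\rceil+1$, and it is exactly $\lceil N+\frac13\rceil$ for a set of values of $1/\epsilon$ of density one. A second formula, involving the top eigenvalue of a Jacobi matrix, gives $n^*$ to within an absolute number of tosses, uniformly from the central limit range to the range of large deviations.
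\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent Bernoulli variables with unknown parameter $p$, and put $q=1-p$ and $B=X_1+\dots+X_n$. Say that $n$ is {\it enough} if some estimator $\hat p$, possibly randomized, satisfies
\[
P_p(|\hat p-p|>\epsilon)\le\delta\qquad\text{for all }0\le p\le1 .
\]
Let $n^*=n^*(\epsilon,\delta)$ be the least $n\ge1$ that is enough. Every larger $n$ is then enough as well.

Jennings-Shaffer, Skinner and Waymire (2017) started from Bhattacharya's observation that, for $\epsilon=\delta=0.05$, fourth moments reduce the Chebyshev sample size from $2000$ to $775$. They asked which $p$ is the worst case and which moment order $2m$ does best, and they arrived at the rule $2m\approx4n\epsilon^2$. Their sample sizes are upper bounds on $n^*$. So is the value $738$ given by Hoeffding's inequality, and so is the value $391$ that Chen (2007) obtained by computing the error probability of $B/n$ exactly. Where does this list end?

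To first order the answer is classical. Let $\Phi$ be the standard normal distribution function, let $\Psi=1-\Phi$, and define $z$ and $\rho>0$ by
\[
2\Psi(z)=\delta,\qquad \rho^2=-\log(1-4\epsilon^2).
\]
For fixed $\delta$ one has $n^*\sim z^2/(4\epsilon^2)$, by the central limit theorem and the local asymptotic minimax theorem (H\'ajek, 1972). For fixed $\epsilon$ one has $n^*\sim2\rho^{-2}\log(1/\delta)$; see (Chernoff, 1952) and (Puhalskii and Spokoiny, 1998). For given numerical values, shortest fixed-width intervals can be computed by the Push algorithm of Asparouhov and Lorden; see (Asparouhov, 2000) and (Bartroff and Chakraborty, 2025). We have not found a formula for $n^*$ beyond first order in the literature. Parts $(a)$ and $(b)$ of the following theorem find the integer $n^*$ at a fixed confidence level, and part $(c)$ treats all confidence levels at once.

\begin{theorem}\label{main}
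Let $0<\epsilon\le\frac14$, $0<\delta\le\frac12$ and $N=\left(\frac{z}{2\epsilon}-1\right)^2$.
\begin{enumerate}
\item Fix $\delta$ and $0<\gamma<\frac13$. For all sufficiently small $\epsilon$,
\[
\lceil N+\tfrac13-\gamma\rceil\le n^*\le\lceil N+\tfrac23+\gamma\rceil .
\]
In particular $n^*$ is $\lceil N\rceil$ or $\lceil N\rceil+1$.
\item Fix $\delta$. For a set of values of $1/\epsilon$ of density one,
\[
n^*=\left\lceil\Big(\frac{z}{2\epsilon}-1\Big)^2+\frac13\right\rceil .
\]
\item There is an absolute constant $C$ such that, for all $\epsilon$ and $\delta$ as above,
\[
\left|\,n^*-\frac{z^2+2\log\lambda(z\epsilon)}{-\log(1-4\epsilon^2)}\right|\le C .
\]
\end{enumerate}
Here density one means that the exceptional values in $[4,L]$ have Lebesgue measure $o(L)$, and
\[
\lambda(t)=\sup\Big\{\sum_{j\in\mathbb Z}e^{-2(\theta+2jt)^2}f_jf_{j+1}:\ \theta\in\mathbb R,\ \sum_jf_j^2=1\Big\}.
\]
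\end{theorem}

Parts $(a)$ and $(b)$ hold without randomization (Remark \ref{nonrandom}), and the whole theorem holds for the mean of an arbitrary distribution on $[0,1]$ (Corollary \ref{bounded}).

The function $\lambda(t)$ passes from $1$ at $t=0$ to $\frac12$ at $t=\infty$. For small $t=z\epsilon$ the worst case is a long row of coins, spaced $2\epsilon$ apart around $\frac12$. For large $t$ it is essentially the pair $\frac12\pm\epsilon$. In terms of the moment order $2m\approx4n\epsilon^2$ one has $t\approx m/\sqrt n$. So the change occurs close to the scale at which the computations of Jennings-Shaffer, Skinner and Waymire suggest that $p=\frac12$ stops maximizing the $2m$-th central moment.

\medskip
\noindent{\bf Example.} For $\epsilon=\delta=0.05$ one has $N\approx345.95$, and the formula in $(b)$ gives $347$. The textbook value $\lceil z^2/(4\epsilon^2)\rceil$ is $385$. This is only an illustration, since we do not compute $C$ or say how small $\epsilon$ must be in $(a)$.
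\medskip

The proof turns an estimator into a chain of tests between coins $2\epsilon$ apart. This idea is present in (Zeytinoglu and Mintz, 1984) for a bounded normal mean, and in the Push algorithm. The work here is to solve the chain to the accuracy of a single observation. Eigenvalue problems are known to govern second order minimax risks for quadratic loss; see (Levit, 1980) and (Bickel, 1981). The shift by one in $N$ also has a precedent, the minimax mean squared error $\frac14(\sqrt n+1)^{-2}$ of Hodges and Lehmann (1950).

\section{Proofs and Remarks}

Constants $c,C>0$ and those implied by $O(\cdot)$ are absolute unless stated otherwise. Note that $z>\frac23$. We write $\phi=\Phi'$, and $\|\cdot\|$ for the distance to the nearest integer.

Let $U$ be uniform on $(-\frac12,\frac12)$ and independent of the sample, and put
\[
Y=(B+U)/n,\qquad Q(p,\kappa)=\Phi^{-1}\big(P_p(Y\le\kappa)\big),\qquad 0<p<1 .
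\]
The function $Q$ decreases in $p$. It increases continuously from $-\infty$ to $\infty$ as $\kappa$ crosses the range of $Y$. For $\sigma\in I=(\epsilon-\frac12,\frac12-\epsilon)$ let $p_\pm=\frac12+\sigma\pm\epsilon$, and define $\kappa=\kappa(\sigma,u)$ and $V(\sigma,u)$ by
\[
Q(p_-,\kappa)=u,\qquad V(\sigma,u)=-Q(p_+,\kappa).
\]
By the Neyman--Pearson lemma, a test of $p_-$ against $p_+$ whose first error is $\Psi(u)$ has second error at least $\Psi(V(\sigma,u))$. Consider the following conditions on two functions $u,v$:
\begin{align}
\Psi(u(r))+\Psi(v(r))&\le\delta, &&|r|<\tfrac12,\label{site}\\
v(\sigma+\epsilon)&\le V(\sigma,u(\sigma-\epsilon)), &&\sigma\in I.\label{bond}
\end{align}

\begin{lemma}\label{reduce}
\begin{enumerate}
\item If $n$ is enough, then \eqref{site} and \eqref{bond} hold for some $[0,\infty]$-valued $u,v$, and the values occurring in \eqref{bond} are finite.
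\item If real-valued $u,v$ satisfy \eqref{site} and \eqref{bond}, and $T(\sigma)=\kappa(\sigma,u(\sigma-\epsilon))$ is nondecreasing, then $n$ is enough. The condition on $T$ holds whenever $u$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=\frac12+r$. For $(a)$, define $\Psi(u(r))=P_p(\hat p>p+\epsilon)$ and $\Psi(v(r))=P_p(\hat p\le p-\epsilon)$. Applying the guarantee at $p'$ and letting $p'\downarrow p$ gives \eqref{site}. The test $\{\hat p>\frac12+\sigma\}$ has errors $\Psi(u(\sigma-\epsilon))$ and $\Psi(v(\sigma+\epsilon))$. Neither is $0$, since the other would then be $1$. The Neyman--Pearson lemma gives \eqref{bond}.

For $(b)$, let $\hat p=\frac12+\sup\{\sigma\in I:T(\sigma)<Y\}$, with $\hat p=\epsilon$ if the set is empty. Let $0<p<1$. If $\hat p>p+\epsilon$, then $r+\epsilon\in I$ and $Y>T(r+\epsilon)$, an event of probability $\Psi(u(r))$. If $\hat p<p-\epsilon$, then $r-\epsilon\in I$ and $Y\le T(r-\epsilon)$, which has probability at most $\Psi(v(r))$ by \eqref{bond}. The cases $p=0,1$ follow because the error probability is lower semicontinuous in $p$. The last claim follows from the monotonicity of $Q$.
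\end{proof}

The next lemma describes a single test. Its proof uses the change of variable behind the $r^*$ formula of Barndorff-Nielsen (1986).

\begin{lemma}\label{test}
There is $c_0>0$ such that the following hold when $\epsilon$ is small and $x:=\rho\sqrt n\ge\frac12$.
\begin{enumerate}
\item Let $|\sigma|\le c_0$ and $0\le u\le3x$. Put $\omega=u/x-1-2\sigma^2$ and $\vartheta=\|n\kappa(\sigma,u)\|$. Then
\begin{align}
\frac{u+V(\sigma,u)}{2x}&=1+2\sigma^2+6\sigma^4-\frac43\epsilon\sigma\omega+\frac{8\vartheta^2-1}{4n}\notag\\
&\qquad+O\Big(\sigma^6+\epsilon^2\sigma^2+\epsilon^2\omega^2+\frac{|\sigma|+\epsilon}{n}\Big),\label{sep}\\
\kappa(\sigma,u)&=\frac12+\sigma+\epsilon\omega\big(1+O(\sigma^2+\epsilon^2)\big)
+O\Big(\epsilon\sigma^4+\epsilon^2|\sigma|+\frac{|\sigma|+\epsilon}{n}\Big).\label{loc}
\end{align}
In particular $V(\sigma,3x)<0$, so these formulas apply to the values $u=u(\sigma-\epsilon)$ of Lemma \ref{reduce}$(a)$.
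\item Let $\sigma_0>0$, and let $\epsilon$ be small in terms of $\sigma_0$. If $\sigma\in I$, $|\sigma|\ge\sigma_0$ and $u\le(1+\sigma_0^2/4)x$, then $V(\sigma,u)\ge(1+\sigma_0^2/4)x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $n^{-1/2}=O(\epsilon)$. Let $\eta=\eta(p,\kappa)$ have the sign of $\kappa-p$ and satisfy $\frac12\eta^2=\kappa\log\frac\kappa p+(1-\kappa)\log\frac{1-\kappa}q$. With $r=p-\frac12$ and $d=\kappa-p$, Taylor's formula gives
\begin{equation}\label{eta}
\eta=2d\,S(r,d),\qquad S(r,d)^2=\int_0^1\frac{2(1-y)\,dy}{1-4(r+yd)^2}.
\end{equation}
Thus $S$ is analytic, and $S=(1-4r^2)^{-1/2}+\frac43rd+\frac13d^2+O(|d|(|r|+|d|)^3)$.

Let $\kappa\in[0.4,0.6]$ and write $n\kappa=k+\vartheta$ with $k$ an integer and $|\vartheta|\le\frac12$, allowing $\vartheta$ a sign for now. Then $P_p(Y>\kappa)=(\frac12-\vartheta)P_p(B\ge k)+(\frac12+\vartheta)P_p(B\ge k+1)$, so
\begin{equation}\label{deriv}
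\frac{\partial}{\partial p}P_p(Y>\kappa)=P_p(B=k)\Big\{(\tfrac12-\vartheta)\frac kp+(\tfrac12+\vartheta)\frac{n-k}q\Big\}.
\end{equation}
Integrate from $p$ to $1$ and use $\eta\,d\eta=(p-\kappa)\,dp/(pq)$. This shows that $P_p(Y\le\kappa)$ is the mass given to $(-\infty,\eta(p,\kappa)]$ by a probability density proportional to $e^{-n\eta^2/2}H(\eta)$, where $H(0)=1$ and
\[
H(\eta)\ \propto\ \frac{\eta}{\kappa-p}\Big(\frac qp\Big)^{\vartheta}\Big\{(\tfrac12-\vartheta)\frac kn\,q+(\tfrac12+\vartheta)\Big(1-\frac kn\Big)p\Big\}.
\]
The function $H$ is positive and analytic in $(\eta,\kappa,k/n,\vartheta)$, regarded as free variables, and $H\le Ce^{C\eta^2}$. Put $g(\eta)=\eta^{-1}\log H(\eta)$ and $\zeta=\eta-g(\eta)/n$. On $|\eta|\le2$,
\[
e^{-n\eta^2/2}H\,d\eta=e^{-n\zeta^2/2}\,\frac{e^{g^2/(2n)}}{1-g'/n}\,d\zeta ,
\]
and the fraction is a constant times $1+O(|\zeta|/n)$. The range $|\eta|>2$ contributes $O(e^{-n})$. Hence, for $|\eta|\le1$, the two tails equal $\Phi(\pm\sqrt n\zeta)$ with relative error $O((|\eta|+n^{-1/2})/n)$. Inverting the smaller tail gives
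\begin{equation}\label{rstar}
Q(p,\kappa)=\sqrt n\,\eta-\frac{g(\eta)}{\sqrt n}+O\Big(\frac{|\eta|+n^{-1/2}}n\Big).
\end{equation}
When $\kappa=k/n=\frac12$, the three factors of $H$, normalized at $r=0$, have logarithms $r^2$, $-4\vartheta r$ and $4\vartheta r-8\vartheta^2r^2$, up to $O(|r|^3)$. Since $\eta=-2r+O(|r|^3)$, in that case $g(0)=0$ and $g'(0)=\frac14-2\vartheta^2$.

Now write $\kappa(\sigma,u)=\frac12+\sigma+s$ and $\eta_\pm=\eta(p_\pm,\kappa)$. By \eqref{rstar}, $Q(p_-,p_--\epsilon)<0$ and $Q(p_-,p_-+4\epsilon)>3x$. So $|s|\le3\epsilon$. Between $\eta_+$ and $\eta_-$ we therefore have $g=O(|\sigma|+\epsilon)$ and $g'=\frac14-2\vartheta^2+O(|\sigma|+\epsilon)$. With $F=(\eta_--\eta_+)/(2\rho)$, \eqref{rstar} gives
\begin{equation}\label{two}
\frac ux=\frac{\eta_-}\rho+O\Big(\frac{|\sigma|+\epsilon}{n\epsilon}\Big),\qquad
\frac{u+V}{2x}=F\cdot\Big(1+\frac{8\vartheta^2-1}{4n}\Big)+O\Big(\frac{|\sigma|+\epsilon}n\Big).
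\end{equation}
Since $\rho=\eta(\frac12-\epsilon,\frac12)=2\epsilon S(-\epsilon,\epsilon)$, the expansion of $S$ gives
\[
\eta_-/\rho=(1+s/\epsilon)\big(1+2\sigma^2+O(\sigma^4+\epsilon|\sigma|+\epsilon|s|)\big).
\]
Solving for $s$ proves \eqref{loc}. Next, $F(\sigma,s,\epsilon)$ is analytic near the origin, even in $\epsilon$, even in the pair $(\sigma,s)$, and equal to $1$ when $\sigma=s=0$. It therefore differs from $F(\sigma,s,0)$ by $O(\epsilon^2(\sigma^2+s^2))$. Also
\[
F(\sigma,s,0)=\big(S+d\,\partial_dS-d\,\partial_rS\big)(\sigma,s)=(1-4\sigma^2)^{-1/2}-\tfrac43\sigma s+O(\sigma^6+s^2).
\]
Substituting this and \eqref{loc} into \eqref{two} proves \eqref{sep}.

For $(b)$ we use the inequality
\[
P_p(B\le k)\le\Phi\big(\sqrt n\,\eta(p,\tfrac{k+1}n)\big),\qquad 0<p<1,\quad 0\le k\le n-2,
\]
of Zubkov and Serov (2013), which goes back to Alfers and Dinges. Take $p=p_+$ and $k=\lfloor n(\frac12+\sigma)+\frac12\rfloor$. In \eqref{eta} we then have $|d|\ge\epsilon-\frac3{2n}$ and $S\ge(1-\sigma_0^2)^{-1/2}$. So $-Q(p_+,\frac12+\sigma)\ge(1+\sigma_0^2/4)x$. By symmetry, $Q(p_-,\frac12+\sigma)$ has the same lower bound. Thus $\kappa(\sigma,u)\le\frac12+\sigma$, and $(b)$ follows.
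\end{proof}

Define $M(w)$ by $\Psi(M+w)+\Psi(M-w)=\delta$. Then $M$ is even, $M(0)=z$ and $M'=\tanh(Mw)$. Consequently $M\ge z$, the function $M(w)+w$ is increasing, and
\begin{equation}\label{Mexp}
M(w)/z=1+\tfrac12w^2+\big(\tfrac18-\tfrac1{12}z^2\big)w^4+O_z(w^6).
\end{equation}
The two remaining lemmas are needed only for part $(c)$ of the theorem. The first replaces the normal tails in \eqref{site} by exponentials.

\begin{lemma}\label{expo}
\begin{enumerate}
\item If $\Psi(u)+\Psi(v)\le\delta$, then $e^{-z(u-z)}+e^{-z(v-z)}\le2$.
\item There is an increasing function $\Gamma$ on $(-\log2,\infty)$ with $|\Gamma(A)|\le|A|$ and $\Gamma(A)\le A+Cz^{-2}\min(A^4,1)$, such that $e^{-A^+}+e^{-A^-}=2$ implies
\[
\Psi(z+\Gamma(A^+)/z)+\Psi(z+\Gamma(A^-)/z)=\delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $w=(u-v)/2$ we have $(u+v)/2\ge M(w)\ge z+z^{-1}\log\cosh zw$, which is $(a)$.

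For $a\ge0$ let $G_0(a)=-\log(2-e^{-a})$, and define $G(a)$ by $\Psi(z+a/z)+\Psi(z+G/z)=\delta$. Both functions decrease, and $-a\le G_0\le G\le0$ by $(a)$. Put $\Gamma(a)=a$ and $\Gamma(G_0(a))=G(a)$. It remains to bound $G-G_0$. From
\[
G'=-\exp\{-(a-G)-(a^2-G^2)/(2z^2)\}
\]
we get $(a+G)'\le Ca$, and so $0\le a^2-G^2\le Ca^3$. Hence
\[
(e^{-G_0}-e^{-G})'=e^{-a}\big(1-e^{-(a^2-G^2)/(2z^2)}\big)\le Cz^{-2}a^3e^{-a}.
\]
Therefore $G-G_0\le e^{-G_0}-e^{-G}\le Cz^{-2}\min(a^4,1)\le Cz^{-2}G_0^4$.
\end{proof}

Fix $t>0$ and let $\ell=\min(t,1)$. For $W:\mathbb R\to[0,\infty]$, let $\lambda[W]$ be the supremum of $\sum_je^{-W(y_j)}f_jf_{j+1}$ over unit vectors $f$ and progressions $y_j=\theta+2jt$. Thus $\lambda[W]\le1$ and $\lambda(t)=\lambda[2y^2]\ge\frac12$. Taking $f_j$ proportional to $e^{-(y_j-t)^2/(2t)}$, and integrating the numerator and denominator of the quotient over $\theta$, gives $\lambda(t)\ge e^{-t}(1+2t)^{-1/2}$. So
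\begin{equation}\label{lam}
-2\ell\le\log\lambda(t)\le0 .
\end{equation}
Call a pair of real functions $A^+,A^-$ on an interval {\it admissible} if $e^{-A^+}+e^{-A^-}\le2$, and write
\[
\Sigma(y)=A^+(y-t)+A^-(y+t).
\]
Apart from the monotonicity, parts $(a)$ and $(b)$ below are the chain sequence criterion of Wall and Wetzel (1944).

\begin{lemma}\label{chain}
\begin{enumerate}
\item If an admissible pair satisfies $\Sigma\le2W+2\beta$ wherever $W<\infty$, then $\log\lambda[W]\le\beta$.
\item Let $W$ be finite, even and nondecreasing on $[0,\infty)$, and let $\beta>\log\lambda[W]$. Then there is a pair on $\mathbb R$ with $e^{-A^+}+e^{-A^-}=2$, with $A^+$ nondecreasing, and with $\Sigma\le2W+2\beta$.
\item If $b\ge0$ and an admissible pair satisfies $\Sigma\le b$ on $[y-2\sqrt\ell,y+2\sqrt\ell]$, then $|A^+(y-t)|$ and $|A^-(y+t)|$ are at most $b+\sqrt{2b}+2\sqrt\ell$.
\item Let $L\ge1$ and $b\ge0$. If $\min(y^2,1/L)\le W_1\le2y^2$ and $e^{-W_1}-e^{-W_2}\le b\min(y^4,1)$, then $\lambda[W_1]\le\lambda[W_2]+C_L\,b\,\ell^2$.
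\end{enumerate}
\end{lemma}

\begin{proof}
For $(a)$, sum the inequalities
\[
e^{-W(y_j)}f_jf_{j+1}\le\tfrac12e^\beta\big(e^{-A^+(y_j-t)}f_j^2+e^{-A^-(y_j+t)}f_{j+1}^2\big).
\]

For $(b)$, let $J=\frac14e^{-2W-2\beta}$, $\chi_0=0$ and $\chi_{k+1}(y+t)=J(y)/(1-\chi_k(y-t))$. Consider the tridiagonal matrix indexed by the points $y+2jt$, $|j|\le k$, with $1$ on the diagonal and with the values of $-\sqrt J$ at the midpoints next to it. Its eigenvalues are at least $1-e^{-\beta}\lambda[W]>0$. Eliminating from both ends leaves the Schur complement $1-\chi_k(y)-\chi_k(-y)$ at the centre, which has the same lower bound.

By induction, $\chi_k$ increases with $k$ and is nondecreasing on $(-\infty,0]$. Its limit $\chi>0$ satisfies $(1-\chi(y-t))\chi(y+t)=J(y)$ and $\chi(y)+\chi(-y)<1$. Put $a(y)=1-\chi(y)$ for $y<0$ and $a(y)=\chi(-y)$ for $y\ge0$. Then $a$ is nonincreasing and $1-a\ge\chi$. Moreover $a(y-t)(1-a(y+t))\ge J(y)$, by the recursion at $y$ if $y<t$ and by the recursion at $-y$ if $y\ge t$. Take $A^+=-\log(2a)$ and $A^-=-\log(2-2a)$.

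For $(c)$, let $k=\lfloor t^{-1/2}\rfloor$ and $d_j=e^{-A^+(y-t-2jt)}-1\le1$. For $0\le j<k$ we have $(1+d_{j+1})(1-d_j)\ge e^{-b}\ge1-b$. If $d_j>\sqrt{2b}$, this gives first $d_{j+1}>d_j$ and then $1/d_{j+1}\le1/d_j-\frac12$. So either $d_0\le\sqrt{2b}$ or $d_0\le2/(k+2)\le2\sqrt\ell$. Since $-A^+(y-t)\le d_0$, this is a lower bound for $A^+(y-t)$. By symmetry it holds for $A^-(y+t)$ too. The upper bounds then follow from $\Sigma(y)\le b$.

For $(d)$, it suffices to approach $\lambda[W_1]$ by unit vectors $f\ge0$ with $\sum_j\min(y_j^4,1)f_jf_{j+1}\le C_L\ell^2$. This is trivial unless $t$ is small in terms of $L$. In that case take $f$ to be the Perron eigenvector of a nearly optimal finite section, extended by zero. By \eqref{lam} we may assume that its eigenvalue $\nu$ is at least $1-3t$. For all $j$,
\[
2\nu f_j\le e^{-W_1(y_{j-1})}f_{j-1}+e^{-W_1(y_j)}f_{j+1}.
\]
If $y_{j-1}\ge3\sqrt t$, this gives $f_{j-1}+f_{j+1}\ge2\nu e^{9t}f_j\ge2\cosh(\sqrt t)f_j$. Induction from the right end yields $f_j\le e^{-\sqrt t}f_{j-1}$ for these $j$. The left side is symmetric. Hence $\sum_{|y_j|>a\sqrt t}f_jf_{j+1}\le Ce^{-a}$ for all $a>0$, and $\sum_jy_j^4f_jf_{j+1}\le Ct^2$.
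\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(a)$ and $(b)$]
In this proof constants may depend on $z$ and $\gamma$. Put $h=2\epsilon/z$, so that $N=(1/h-1)^2$, and let $n=N+\Delta$ with $|\Delta|\le2$. Then
\[
1/n=h^2+O(h^3),\qquad x/z=1-h+\big(\tfrac12\Delta+\tfrac14z^2\big)h^2+O(h^3).
\]

{\it An approximate solution.} For a parameter $0\le\tau\le1$ let
\[
w(r)=2(1+\alpha h)r+\xi r^3,\qquad \alpha=\tfrac14z^2-\tfrac1{12}-3\tau,\qquad \xi=2+\tfrac23z^2-8\tau .
\]
The functions $\bar u=M(w)+w$ and $\bar v=M(w)-w$ satisfy \eqref{site} with equality. Let $|\sigma|\le h^{1/5}$ and $R=(h+\sigma^2)^{5/2}$, so that $R=o(h^2+\sigma^4)$. By \eqref{Mexp},
\begin{align*}
\frac{\bar u(\sigma-\epsilon)+\bar v(\sigma+\epsilon)}{2z}
&=1-h+2\sigma^2+\big(2\xi+2-\tfrac43z^2\big)\sigma^4\\
&\qquad+\big(4\alpha-\tfrac32\xi\big)h\sigma^2+\big(\tfrac12z^2-\alpha\big)h^2+O(R).
\end{align*}
Suppose that $u=\bar u(\sigma-\epsilon)+E$ lies in $[0,3x]$. Then $\omega=2\sigma/z+O(|\sigma|^3+h|\sigma|+h^2+|E|)$, and \eqref{sep} gives
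\begin{align*}
\frac{u+V(\sigma,u)}{2z}&=1-h+2\sigma^2+6\sigma^4-\tfrac{10}3h\sigma^2+\big(\tfrac12\Delta+\tfrac14z^2+2\vartheta^2-\tfrac14\big)h^2\\
&\qquad+O\big(R+h(|\sigma|+h)|E|\big).
\end{align*}
Subtracting, we obtain
\begin{multline}\label{gap}
\frac{u+V(\sigma,u)-\bar u(\sigma-\epsilon)-\bar v(\sigma+\epsilon)}{2z}\\
=16\tau\sigma^4+\big(\tfrac12\Delta+2\vartheta^2-\tfrac13-3\tau\big)h^2+O\big(R+h(|\sigma|+h)|E|\big).
\end{multline}
Also, by \eqref{loc},
\begin{equation}\label{phase}
n\kappa(\sigma,u)=\psi(\sigma)+O\Big(\frac{|\sigma|^3+|E|}h+|\sigma|+h\Big),\qquad \psi(\sigma):=\frac n2+n(1+h)\sigma .
\end{equation}
The constants $\frac23$ and $\frac13$ in the theorem come from replacing $\vartheta^2$ in \eqref{gap} by its minimum $0$ and by its mean $\frac1{12}$.

\medskip
{\it The upper bound in $(a)$.} Let $\Delta\ge\frac23+\gamma$ and $\tau=\gamma/12$. Put $r_1=h^{1/5}$. Take $u=\bar u$ and $v=\bar v$ on $[-r_1,r_1]$, and extend them continuously by constants. Then $u$ is nondecreasing and \eqref{site} holds. We check \eqref{bond} in three ranges, with $\sigma_0\le c_0$ a small constant.

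For $|\sigma|\le r_1-\epsilon$, take $E=0$ in \eqref{gap}. The coefficient of $h^2$ is at least $\gamma/4$, so \eqref{bond} holds.

For $r_1-\epsilon\le|\sigma|\le\sigma_0$, \eqref{Mexp} gives
\[
\frac{u(\sigma-\epsilon)+v(\sigma+\epsilon)}{2z}=1+2r_1^2+(6-16\tau)r_1^4+O(h).
\]
By \eqref{sep}, $(u+V)/(2z)\ge1+2\sigma^2+6\sigma^4-C\sigma^6-Ch$. This increases with $|\sigma|\le\sigma_0$, so it is at least $1+2r_1^2+6r_1^4-Ch$. Since $h=o(r_1^4)$, \eqref{bond} holds.

For $|\sigma|\ge\sigma_0$, Lemma \ref{test}$(b)$ applies, because $u$, $v$ and $x$ are all $z+o(1)$. By Lemma \ref{reduce}$(b)$, $n$ is enough.

\medskip
{\it The lower bound in $(a)$.} Suppose that $n$ is enough, with $|\Delta|\le2$. It suffices to show that $\Delta\ge\frac13-o(1)$. Take $\tau=0$, and let $u,v$ be as in Lemma \ref{reduce}$(a)$. For $\theta\in[0,2\epsilon)$ consider the $O(h^{-3/5})$ points $\sigma_j=\theta+2j\epsilon$ with $|\sigma_j|\le h^{2/5}$. Put
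\[
E_j=(u-\bar u)(\sigma_j-\epsilon),\qquad D_j=(v-\bar v)(\sigma_j+\epsilon).
\]
Then $E_j=O(1)$. Define weights by $\mu_0=1$ and $\mu_{j+1}/\mu_j=\phi(\bar u(r))/\phi(\bar v(r))$, where $r=\sigma_j+\epsilon$. The logarithm of this ratio is $-2wM(w)=-4zr+O(h|r|+|r|^3)$. Summing gives, uniformly in $j$ and $\theta$,
\[
\mu_j=(1+o(1))\,e^{-2\sigma_j^2/h}.
\]
Thus $\sum\mu_j$ is of order $h^{-1/2}$, $\sum\mu_jR(\sigma_j)=O(h^2)$, and the two end weights are smaller than any power of $h$.

Since $\Psi$ is convex on $[0,\infty)$, \eqref{site} implies $\phi(\bar u)(u-\bar u)+\phi(\bar v)(v-\bar v)\ge0$. That is, $\mu_{j+1}E_{j+1}+\mu_jD_j\ge0$. Bounding $E_j+D_j$ by \eqref{bond} and \eqref{gap}, we find
\begin{equation}\label{tele}
\frac{\mu_jE_j-\mu_{j+1}E_{j+1}}{2z}\le\mu_j\big(\tfrac12\Delta+2\vartheta_j^2-\tfrac13\big)h^2+C\mu_jR(\sigma_j)+Ch^{7/5}\mu_j|E_j|,
\end{equation}
where $\vartheta_j=\|n\kappa(\sigma_j,u(\sigma_j-\epsilon))\|$. Let $E^*=\max_j\mu_j|E_j|$. Summing \eqref{tele} from $j$ to the right end bounds $\mu_jE_j$ above. Summing from the left end to $j-1$ bounds it below. Together these give $E^*\le Ch^{3/2}+Ch^{4/5}E^*$, so $E^*=O(h^{3/2})$. Summing over the whole range now gives
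\[
\sum_j\mu_j\big(\tfrac12\Delta+2\vartheta_j^2-\tfrac13\big)\ge-C .
\]
For fixed $K$ and $|\sigma_j|\le K\sqrt h$ we have $E_j=O_K(h^{3/2})$, so $\vartheta_j=\|\psi(\sigma_j)\|+o(1)$ by \eqref{phase}. The remaining points carry a fraction of the weight that tends to $0$ as $K\to\infty$. We may therefore replace $\vartheta_j$ by $\|\psi(\sigma_j)\|$ at a cost $o(h^{-1/2})$. Integrating over $\theta$,
\[
h^{-1/2}\int_{\mathbb R}e^{-2\sigma^2/h}\big(\tfrac12\Delta+2\|\psi(\sigma)\|^2-\tfrac13\big)\,d\sigma\ge-o(1).
\]
The function $\|\psi\|^2$ has period of order $h^2$ and mean $\frac1{12}$. Hence $\Delta\ge\frac13-o(1)$, and $(a)$ is proved.

\medskip
{\it Part $(b)$.} Let $\tau=\gamma/12$. By Fej\'er's theorem there is a real trigonometric polynomial $\Pi$, of period $1$, mean zero and some degree $k_0\ge1$, with $|2\|y\|^2-\frac16-\Pi(y)|\le\tau$ for all $y$. Put
\[
\Omega=\psi(\sigma+2\epsilon)-\psi(\sigma)=z(1/h-1)+O(h).
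\]
We claim that, for small $\epsilon$, $n$ is enough provided that
\begin{equation}\label{nonres}
\Delta\ge\tfrac13+\gamma\qquad\text{and}\qquad\|k\Omega\|\ge\gamma/k_0\quad(1\le k\le k_0).
\end{equation}
Dividing the Fourier coefficients of $\Pi$ by $-2i\sin\pi k\Omega$ gives a trigonometric polynomial $G$, with $G$ and $G'$ both $O(1)$, such that
\[
G(y-\Omega/2)-G(y+\Omega/2)=\Pi(y).
\]
Repeat the construction for the upper bound in $(a)$, adding $2zh^2(1-|r|/r_1)G(\psi(r))$ to $w(r)$ on $[-r_1,r_1]$. This preserves \eqref{site} and changes $u$ and $v$ by $O(h^2)$.

For $|\sigma|\ge h^{2/5}$ the earlier estimates left a margin of at least $ch^{8/5}$ in \eqref{bond}, so they still apply. For $|\sigma|\le h^{2/5}$, the quantity $(u(\sigma-\epsilon)+v(\sigma+\epsilon))/(2z)$ has changed by $h^2\Pi(\psi(\sigma))+o(h^2)$. By \eqref{phase}, $\vartheta=\|\psi(\sigma)\|+o(1)$ in this range. So \eqref{gap}, with $E=O(h^2)$, gives
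\[
\frac{V(\sigma,u(\sigma-\epsilon))-v(\sigma+\epsilon)}{2z}\ge\big(\tfrac12\Delta-\tfrac16-4\tau-o(1)\big)h^2>0 .
\]
It remains to see that $T$ is nondecreasing. The function $u$ has Lipschitz constant $O(1)$, and it is constant on each side of $[-r_1,r_1]$. For $|p-\frac12|\le2r_1$ and $\kappa=p+O(\epsilon)$, \eqref{deriv} and the local limit theorem give $-\partial_pQ(p,\kappa)\ge c\sqrt n$. The relation $Q(p_-,T(\sigma))=u(\sigma-\epsilon)$ therefore forces $T$ to increase. This proves the claim.

Now take $n=\lceil N+\frac13\rceil$. By the claim and the lower bound in $(a)$, $n^*=n$ for small $\epsilon$ unless $\|(1/h-1)^2+\frac13\|\le\gamma$, or $\|kz(1/h-1)\|\le2\gamma/k_0$ for some $1\le k\le k_0$. The values of $1/\epsilon$ satisfying one of these conditions have upper density at most $6\gamma$. Since $\gamma$ is arbitrary, $(b)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(c)$]
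Put
\[
t=z\epsilon,\qquad Z=\ell/\epsilon=\min(z,1/\epsilon),\qquad y=z\sigma,\qquad n=\rho^{-2}(z^2+2\log\lambda(t))+\Delta .
\]
We shall choose absolute constants $\sigma_0$, $K$, $\Delta_0$, $\epsilon_1$ in this order. Until the last step, $\epsilon\le\epsilon_1$, $|\Delta|\le\Delta_0+1$, and $C$ does not depend on these four constants. By \eqref{lam}, $|x^2-z^2|\le5\ell$ if $\epsilon_1$ is small. So $|x-z|\le5\ell/z\le5\epsilon$, and $\beta:=z(x-z)$ satisfies
\begin{equation}\label{beta}
|\beta|\le5\ell,\qquad \beta=\tfrac12(x^2-z^2)-\tfrac12(x-z)^2=\log\lambda(t)+\tfrac12\Delta\rho^2+O(\epsilon^2).
\end{equation}
Let $|\sigma|\le c_0$ and $0\le u\le3x$, and write $A=z(u-z)$ and $\hat A=z(V(\sigma,u)-z)$. Then $\omega=(A-\beta)/(zx)-2\sigma^2$ and $zx/n=O(\epsilon^2)$. Multiplying \eqref{sep} by $zx$ gives
\begin{equation}\label{star}
\frac{A+\hat A}2=\beta+2y^2+O\Big(\epsilon^2+\frac{\epsilon y^2}Z+\frac{y^4}{z^2}+\frac\epsilon z|y||A-\beta|+\frac{\epsilon^2}{z^2}(A-\beta)^2\Big).
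\end{equation}
Note that $\ell/z\le\epsilon$, $\epsilon^2\le\epsilon/Z$ and $\epsilon|y|^3/z\le\epsilon^2y^2+y^4/z^2$. So if $|A|\le C(\sqrt\ell+|y|+y^2)$, the last two error terms are absorbed by the others, and
\begin{equation}\label{star2}
\frac{A+\hat A}2=\beta+2y^2+O\Big(\epsilon^2+\frac{\epsilon y^2}Z+\frac{y^4}{z^2}\Big).
\end{equation}

{\it The lower bound.} Suppose that $n$ is enough. Take $u,v$ from Lemma \ref{reduce}$(a)$, and put $A^+(zr)=z(u(r)-z)$ and $A^-(zr)=z(v(r)-z)$. This pair is admissible by Lemma \ref{expo}$(a)$. Let $|y|\le c_0z$ and $A=A^+(y-t)$. Since $|A-\beta|\le2zx$, \eqref{bond} and \eqref{star} give
\[
\Sigma(y)\le A+\hat A\le C(\ell+y^2)+C\epsilon|A|.
\]
As $A^\pm\ge-\log2$, it follows that $|A|\le C(1+y^2)$, and then that $\Sigma(y)\le C(\ell+y^2)$. By Lemma \ref{chain}$(c)$, $|A|\le C(\sqrt\ell+|y|+y^2)$ for $|y|\le c_0z/2$. So \eqref{star2} holds in that range. Since $\epsilon y^2/Z\le\epsilon^2+y^4/Z^2$,
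\[
\Sigma\le2W_2+2\beta+C\epsilon^2,\qquad
W_2(y):=\begin{cases}2y^2+Cy^4/Z^2,&|y|\le c_0z/2,\\ \infty,&\text{otherwise.}\end{cases}
\]
In both ranges $e^{-2y^2}-e^{-W_2}\le CZ^{-2}\min(y^4,1)$. Parts $(d)$ and $(a)$ of Lemma \ref{chain} now give
\[
\log\lambda(t)\le\log\lambda[W_2]+C\epsilon^2\le\beta+C\epsilon^2 .
\]
By \eqref{beta}, $\Delta\ge-C$. So if $\Delta_0$ is large, an integer $n$ with $-\Delta_0-1\le\Delta\le-\Delta_0$ is not enough.

\medskip
{\it The upper bound.} Let $\Delta_0\le\Delta\le\Delta_0+1$ and
\[
W(y)=\frac{2y^2}{1+Ky^2/Z^2}.
\]
Then $\sqrt W$ has Lipschitz constant $\sqrt2$, and
\begin{equation}\label{Wfacts}
\min\Big(y^2,\frac{Z^2}K\Big)\le W\le\frac{2Z^2}K,\qquad
\min\Big(y^2,\frac{Ky^4}{Z^2}\Big)\le2y^2-W\le\frac{2Ky^4}{Z^2}.
\end{equation}
Treating $y^2\le Z^2/K$ and $y^2>Z^2/K$ separately shows that $e^{-W}-e^{-2y^2}\le C_KZ^{-2}\min(y^4,1)$. By Lemma \ref{chain}$(d)$,
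\[
\beta_0:=\log\lambda[W]+\epsilon^2\le\log\lambda(t)+C_K\epsilon^2 .
\]
Let $A^\pm$ be the pair that Lemma \ref{chain}$(b)$ provides for $W$ and $\beta_0$. Since $\beta_0\le\epsilon^2\le\ell$, Lemma \ref{chain}$(c)$ gives
\begin{equation}\label{apriori}
|A^+(y-t)|+|A^-(y+t)|\le C\big(\sqrt\ell+\sqrt{W(y)}+W(y)\big).
\end{equation}
Define $u(r)=z+\Gamma(A^+(zr))/z$ and $v(r)=z+\Gamma(A^-(zr))/z$. By Lemma \ref{expo}$(b)$, $u$ is nondecreasing and \eqref{site} holds. By \eqref{Wfacts} and \eqref{apriori}, both $u/z$ and $v/z$ are $1+O(\sqrt\epsilon+K^{-1/2})$. So Lemma \ref{test}$(b)$ gives \eqref{bond} for $|\sigma|\ge\sigma_0$, provided that $K$ is large and $\epsilon_1$ is small in terms of $\sigma_0$.

Let $|\sigma|\le\sigma_0\le c_0$. By \eqref{apriori}, \eqref{star2} holds with $A=\Gamma(A^+(y-t))$. Also, by \eqref{apriori} and Lemma \ref{expo}$(b)$,
\[
A+\Gamma(A^-(y+t))\le2W(y)+2\beta_0+Cz^{-2}(\ell^2+y^4).
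\]
Condition \eqref{bond} says that $\Gamma(A^-(y+t))\le\hat A$. It therefore holds if
\begin{equation}\label{need}
C\Big(\epsilon^2+\frac{\epsilon y^2}Z+\frac{y^4}{z^2}\Big)\le\beta-\beta_0+2y^2-W(y).
\end{equation}
The left side is at most $C\epsilon^2+C(\epsilon+\sigma_0^2)y^2$, and also at most $C\epsilon^2+Cy^4/Z^2$. Choose $\sigma_0$ and $\epsilon_1$ small and $K$ large. Then \eqref{Wfacts} bounds the left side by $C\epsilon^2+2y^2-W(y)$. By \eqref{beta}, $\beta-\beta_0\ge(2\Delta_0-C_K)\epsilon^2$. So \eqref{need} holds for large $\Delta_0$, and $n$ is enough.

\medskip
{\it The range $\epsilon_1\le\epsilon\le\frac14$.} Here the assertion is that $n^*=z^2/\rho^2+O(1)$. Since $\delta$ is of order $z^{-1}e^{-z^2/2}$, it suffices to show that the best worst-case error probability is of order $n^{-1/2}e^{-n\rho^2/2}$. Let
\[
L=\log\frac{p_+q_-}{p_-q_+},\qquad T(\sigma)=\frac1L\log\frac{q_-}{q_+},\qquad b=\sqrt{p_-p_+}+\sqrt{q_-q_+}.
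\]
The test $\{B/n>T(\sigma)\}$ minimizes the sum of the two errors, and this sum is
\[
\Lambda(\sigma)=\sum_k\min_\pm P_{p_\pm}(B=k)=b^n\,\mathbb E\,e^{-L|B'-nT(\sigma)|/2},
\]
where $B'$ is binomial with parameters $n$ and $\sqrt{p_-p_+}/b$. The threshold $T(\sigma)$ is the mean of $1/(1+e^{-y})$ between $\log(p_-/q_-)$ and $\log(p_+/q_+)$, so it increases with $\sigma$. The proof of Lemma \ref{reduce}, with $B/n$ in place of $Y$, puts the best error probability between $\Lambda(0)/2$ and $2\sup\Lambda$.

By the Cauchy--Schwarz inequality, $b^2\le(p_-+q_+)(p_++q_-)=e^{-\rho^2}$, with equality exactly at $\sigma=0$. For $|\sigma|\le\frac18$ the expectation above is $O(n^{-1/2})$, and at $\sigma=0$ it has exactly that order. For $|\sigma|\ge\frac18$, compactness gives $b\le e^{-\rho^2/2-c}$. This completes the proof.
\end{proof}

\begin{remark}\label{nonrandom}
Parts $(a)$ and $(b)$ remain true for nonrandomized estimators, because the order of the tosses can supply $U$, as in (Korn, 1987). The constructions satisfy \eqref{bond} with a margin $ch^2$, so their error probability is at most $\delta-ch^2$. Replace $T$ by $\max(T,\epsilon)$. By the proof of Lemma \ref{test}$(b)$ this keeps the margin, and all thresholds then lie in $[\epsilon,1-\epsilon]$. Now replace $U$ by the rank of the sample among its $\binom nB$ rearrangements, rescaled to $(-\frac12,\frac12)$. Each one-sided error changes by at most $2^{1-n\epsilon}=o(h^2)$.
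\end{remark}

\begin{remark}
By \eqref{phase}, near $\frac12$ the estimator in $(a)$ and $(b)$ is approximately $\frac12+(Y-\frac12)/(1+h)$, with $h\sim n^{-1/2}$. This is the shrinkage of the Hodges--Lehmann estimator $(B+\frac12\sqrt n)/(n+\sqrt n)$, whatever the confidence level.

Comparing $(a)$ with $(c)$ shows that $\lambda(t)=1-2t+O(t^2)$ as $t\to0$. At most one of the points $\theta+2jt$ lies in $(-t,t)$, so also $\frac12\le\lambda(t)\le\frac12+e^{-2t^2}$. The term $2\log\lambda(z\epsilon)$ in $(c)$ thus saves about $z/\epsilon$ tosses when $z\epsilon$ is small, and about $\rho^{-2}\log4$ when it is large.
\end{remark}

The theorem applies to bounded variables in general.

\begin{corollary}\label{bounded}
The least number of i.i.d.\ observations from which the mean of every distribution on $[0,1]$ can be estimated within $\pm\epsilon$ with confidence $1-\delta$, allowing randomization, is $n^*(\epsilon,\delta)$. It therefore satisfies Theorem \ref{main}.
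\end{corollary}

\begin{proof}
Bernoulli distributions are a special case. Conversely, if $U_1,\dots,U_n$ are uniform on $(0,1)$ and independent of each other and of the sample, the indicators of $\{U_j\le X_j\}$ are independent Bernoulli variables with the same mean as $X_j$.
\end{proof}

Part $(a)$ can be summarized as follows.

\medskip
\noindent{\bf Rule of Thumb:} {\it Take the square root of the textbook sample size $z^2/(4\epsilon^2)$, subtract one, square, and round up. For a small margin of error, no estimator can manage with fewer observations, and one more is always enough.}

\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Asparouhov, T. (2000), ``Sequential fixed width confidence intervals'', Ph.D. thesis, California Institute of Technology.

Barndorff-Nielsen, O.E. (1986), ``Inference on full or partial parameters based on the standardized signed log likelihood ratio'', Biometrika 73, 307--322.

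Bartroff, J., and Chakraborty, A. (2025), ``Shortest fixed-width confidence intervals for a bounded parameter: The Push algorithm'', arXiv:2511.13694.

Bickel, P.J. (1981), ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted'', Ann. Statist. 9, 1301--1309.

Chen, X. (2007), ``Exact computation of minimum sample size for estimation of binomial parameters'', arXiv:0707.2113.

Chernoff, H. (1952), ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations'', Ann. Math. Statist. 23, 493--507.

H\'ajek, J. (1972), ``Local asymptotic minimax and admissibility in estimation'', Proc. Sixth Berkeley Symp. Math. Statist. Probab. 1, 175--194.

Hodges, J.L., and Lehmann, E.L. (1950), ``Some problems in minimax point estimation'', Ann. Math. Statist. 21, 182--197.

Jennings-Shaffer, C., Skinner, D.R., and Waymire, E.C. (2017), ``When fourth moments are enough'', arXiv:1711.07288.

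Korn, E.L. (1987), ``Data-randomized confidence intervals for discrete distributions'', Comm. Statist. Theory Methods 16, 705--715.

Levit, B.Ya. (1980), ``On asymptotic minimax estimates of the second order'', Theory Probab. Appl. 25, 552--568.

Puhalskii, A., and Spokoiny, V. (1998), ``On large-deviation efficiency in statistical inference'', Bernoulli 4, 203--272.

Wall, H.S., and Wetzel, M. (1944), ``Quadratic forms and convergence regions for continued fractions'', Duke Math. J. 11, 89--102.

Zeytinoglu, M., and Mintz, M. (1984), ``Optimal fixed size confidence procedures for a restricted parameter space'', Ann. Statist. 12, 945--957.

Zubkov, A.M., and Serov, A.A. (2013), ``A complete proof of universal inequalities for the distribution function of the binomial law'', Theory Probab. Appl. 57, 539--544; arXiv:1207.3838.

\endgroup
\end{document}
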